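\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\reach}{\rightsquigarrow}

\title{Global Approximate Controllability of the Periodic Camassa--Holm Equation by a One Dimensional Force}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Camassa--Holm equation on the circle $\T$ with an external force $h(t)f(x)$, where the profile $f$ is fixed and the scalar function $h$ is the control. For every smooth nonnegative $f$ of least period $2\pi$, we prove global approximate controllability in $H^s(\T)$, $s>\frac32$, in any positive time. The profile may be $1+\cos x$, or it may be supported in an arbitrarily short arc. This lowers the dimension of the force in a theorem of Chowdhury, Dutta and Mondal from three to one. Among all finite dimensional spaces of smooth forces that contain a nonzero nonnegative function, we determine exactly those which give approximate controllability. The proof drives the solution close to a very large constant, controls it there by resonant forcing, and brings it back.
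\end{abstract}

\keywords{Camassa--Holm equation. Approximate controllability. Scalar control. Localized control. Return method}
\subjclass[2020]{93B05; 93C20; 76B15}
\maketitle

\section{Introduction}

This paper concerns the control of the Camassa--Holm equation
\begin{equation}\label{CH}
u_t-u_{txx}+2\kappa u_x+3uu_x=2u_xu_{xx}+uu_{xxx}
\end{equation}
on the circle $\T=\R/2\pi\Z$. Here $u(t,x)$ is the velocity in a layer of shallow water and $\kappa$ is a real parameter. The equation appears in the work of Fuchssteiner and Fokas \cite{FF} on bi-Hamiltonian systems, and Camassa and Holm \cite{CH} obtained it as a model for water waves. Its smooth solutions can break down in finite time \cite{CE}.

Given a finite dimensional space $\HH\subset C^\infty(\T)$ of real functions, the control system is
\begin{equation}\label{ctrl}
\begin{cases}
u_t-u_{txx}+2\kappa u_x+3uu_x=2u_xu_{xx}+uu_{xxx}+\eta(t,x), & (t,x)\in(0,T)\times\T,\\
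u(0,x)=u_0(x),
\end{cases}
\end{equation}
where $\eta(t,\cdot)\in\HH$. We ask how small $\HH$ can be.

We write $e_k=e^{ikx}$, $\langle g,h\rangle=\frac1{2\pi}\int_\T g\bar h\,dx$ and $\hat g(k)=\langle g,e_k\rangle$. The mean of $g$ is $[g]=\hat g(0)$. With $\Lambda=(1-\partial_{xx})^{1/2}$, the norm of $H^r=H^r(\T)$ is $\|g\|_r=\langle\Lambda^rg,\Lambda^rg\rangle^{1/2}$, and $H^r_0$ is the subspace of functions of mean zero. States and controls are real valued.

\begin{definition}
Equation \eqref{ctrl} is approximately controllable in $H^s(\T)$ by $\HH$ if the following holds. For all $T>0$, $\varepsilon>0$ and $u_0,u_1\in H^s(\T)$, there is a piecewise constant control $\eta:[0,T]\to\HH$ for which \eqref{ctrl} has a solution $u\in C([0,T];H^s(\T))$ with
$$\|u(T)-u_1\|_s\le\varepsilon .$$
\end{definition}

Chowdhury, Dutta and Mondal \cite{CDM} proved this property for $s>\frac32$ and $\HH=\operatorname{span}\{1,\cos x,\sin x\}$. They raise the question of the optimal space $\HH$ in \cite[Remark 2.2]{CDM}. We prove the following.

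\begin{theorem}\label{main}
Let $s>\frac32$ and $\kappa\in\R$. Let $\HH\subset C^\infty(\T)$ be a finite dimensional space which contains a function $f\ge0$, $f\not\equiv0$. Then \eqref{ctrl} is approximately controllable in $H^s(\T)$ by $\HH$ if and only if
\begin{equation}\label{gen}
\text{there is no integer $q\ge2$ such that all elements of $\HH$ are $\tfrac{2\pi}{q}$-periodic.}
\end{equation}
\end{theorem}

The case $\HH=\R f$ reads as follows.

\begin{corollary}\label{cor}
Let $s>\frac32$ and $\kappa\in\R$, and let $f\in C^\infty(\T)$ be nonnegative with least period $2\pi$. Then \eqref{ctrl} is approximately controllable in $H^s(\T)$ by forces $\eta=h(t)f(x)$, where $h$ is a real piecewise constant function. In particular, this holds for
\begin{enumerate}
\item $f=1+\cos x$;
\item every smooth $f\ge0$, $f\not\equiv0$, supported in an arc of length less than $\pi$.
\end{enumerate}
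\end{corollary}

By (1), a single line inside the control space of \cite{CDM} suffices, and the optimal dimension is one. By (2), the force can at the same time be localized in any given nonempty open set. Some element of $\HH$ must have nonzero mean, because $\frac{d}{dt}[u]=[\eta]$. We do not know whether this weaker condition can replace the sign assumption in Theorem \ref{main}.

Control by finite dimensional forces goes back to Agrachev and Sarychev \cite{AS05,AS06} for the two dimensional Navier--Stokes and Euler equations, and to Shirikyan \cite{Sh} in dimension three. A version of their method based on large controls of short duration was developed by Glatt-Holtz, Herzog and Mattingly \cite{GHM} and by Nersesyan \cite{Ne}. Besides \cite{CDM}, it has been applied to the KdV equation by Chen \cite{Chen}, to the BBM equation by Jellouli \cite{Je}, and to the Benjamin--Ono equation by Zhao \cite{Zh}, who uses two controls for states of fixed mean. For the Navier--Stokes equations on the torus, Buffe, Duca and Parada \cite{BDP} recently obtained forces that are both finite dimensional and localized, with $8$ profiles in dimension two and $24$ in dimension three. For \eqref{CH}, Glass \cite{Gl} proved exact controllability by a localized force which ranges over an infinite dimensional space.

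With one control, the iteration used in \cite{CDM} stops at its first step. Let $\varphi=\Lambda^{-2}f$, and let $B$ be the quadratic term of the equation, defined in \eqref{B}. Large controls of short duration move the state in the directions $c\varphi-c'B(\varphi,\varphi)$ with $c\in\R$ and $c'\ge0$. The largest vector space in this cone is $\R\varphi$, so no new direction becomes available with both signs.

We work instead near a constant state $u=a$ with $a$ very large. There the $k$-th Fourier mode rotates with frequency $a\omega_k$, where $\omega_k=k+2k/(1+k^2)$. A scalar control that oscillates at a difference of two such frequencies transfers amplitude from one mode to another, with any phase. This gives approximate controllability in the limit $a\to\infty$. The main task is then to reach arbitrarily large constants, and to come back, in bounded time and with bounded amplification of errors. We do this in two stages. First, a control which blows up in finite time turns the equation, in self-similar variables, into a damped equation. When $f\ge0$, its solution converges to a nearly constant steady state. Second, we follow an explicit approximate solution whose mean is $(t^2+\delta^2)^{-3/2}$. A modified energy shows that it is stable uniformly as $\delta\to0$.

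Several ingredients come from earlier work. A large excursion combined with scaling is the principle of Coron's return method \cite{Co}, and large constant states were used for Burgers equations by Chapouly \cite{Cha}. Proposition \ref{asym} is an averaged form of the asymptotic property in \cite{GHM,Ne,CDM}. Forcing at a difference of two eigenfrequencies is classical in quantum control; see \cite{Chb}. The modified energy is a normal form correction in the spirit of \cite{HITW}. We also use the cubic Hamiltonian of \cite{CH} and the global existence argument for nonnegative momentum from \cite{CE}. The controllability theorem of \cite{CDM} is not used.

The paper is arranged as follows.
\begin{itemize}
\item Section \ref{s2} states the propositions we need and proves that resonances generate all Fourier modes.
\item Section \ref{s3} deduces Theorem \ref{main}.
\item Section \ref{s4} contains the remaining proofs of the propositions.
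\item Section \ref{s5} verifies an arithmetic property of the frequencies $\omega_k$.
\end{itemize}

\section{Existence and properties of controlled solutions}\label{s2}

Let $J=\Lambda^{-2}\partial_x$, and define the symmetric bilinear map
\begin{equation}\label{B}
B(u,v)=\tfrac12(uv)_x+J\big(uv+\tfrac12u_xv_x\big).
\end{equation}
Applying $\Lambda^{-2}$ to \eqref{ctrl} gives
\begin{equation}\label{eq}
u_t+2\kappa Ju+B(u,u)=\Lambda^{-2}\eta .
\end{equation}
The values of $B$ and $J$ have mean zero. Direct computation gives
\begin{gather}
\Lambda^2B(u,u)=um_x+2u_xm,\qquad m=\Lambda^2u,\label{mom}\\
2B(u,v)=JK_uv,\qquad K_uv=-(uv_x)_x+(3u-u_{xx})v,\label{K}\\
2B(e_n,e_k)=i(n+k)\,\frac{3+n^2+nk+k^2}{1+(n+k)^2}\,e_{n+k}.\label{Bek}
\end{gather}
The linearization of the quadratic term at the constant $1$ is
$$D:=2B(1,\cdot)=\partial_x+2J,\qquad De_k=i\omega_ke_k,\qquad \omega_k=k+\frac{2k}{1+k^2}.$$
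The group $e^{\theta D}$ is unitary on each $H^r$, and $D:H_0^{r+1}\to H^r_0$ is an isomorphism. The numbers $\omega_k$ are rational and odd in $k$. The derivative of $2x/(1+x^2)$ is at least $-\frac14$, so
\begin{equation}\label{gap}
|\omega_j-\omega_k|\ge\tfrac34|j-k| .
\end{equation}

We use two symmetries. If $u$ solves \eqref{eq} and $R>0$, then
\begin{align}
&Ru(Rt,x)\ \text{ solves \eqref{eq} with parameter $R\kappa$ and force $R^2\eta(Rt,x)$},\label{scale}\\
&u(-t,-x)\ \text{ solves \eqref{eq} with parameter $\kappa$ and force $-\eta(-t,-x)$}.\label{rev}
\end{align}
From now on, a \emph{control} is a piecewise continuous map from a compact interval to $\HH$, with one-sided limits everywhere. The word \emph{smooth} refers to the variable $x$.

\begin{proposition}[Well-posedness]\label{wp}
Let $r>\frac32$, $\kappa\in\R$ and $u_0\in H^r$. For every control, \eqref{eq} has a unique maximal solution which is continuous with values in $H^r$ and equals $u_0$ at a given time. It can be continued, forward and backward, as long as $\|u(t)\|_{C^1}$ stays bounded. If $u_0$ is smooth, the solution is smooth throughout its lifespan.
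\end{proposition}

This is the standard local theory; see \cite{Da,HM} and, with a force, \cite[Proposition 2.1]{CDM}. The value of $\kappa$ plays no role, since the substitution $u(t,x-ct)+c$ changes $\kappa$ into $\kappa-c$. The last two assertions come from the usual estimate $\big|\frac{d}{dt}\|u\|_r\big|\le C\|u\|_{C^1}\|u\|_r+\|\Lambda^{-2}\eta\|_r$.

The next proposition estimates the difference $z$ between a solution and a reference curve $a(1+\beta\psi)+p$. The large coefficient $a$ enters its hypothesis only through $a\beta^2$.

\begin{proposition}[Stability]\label{stab}
Let $r>\frac32$ and let $\psi\in C^\infty(\T)$ have mean zero. There is $\beta_0>0$, and for each $M>0$ there is $L=L(r,\psi,M)\ge1$, with the following property. Let $I$ be a compact interval, $t_0\in I$ and $\kappa\in\R$. Let $a\in C(I;\R)$ and $\beta\in C^1(I;\R)$, and let $p:I\to H^{r+1}$ and $F:I\to H^r$ be piecewise continuous. Assume that $|\beta|\le\beta_0$ and
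\begin{equation}\label{M}
|I|+\int_I\big(|\beta'|+|\kappa\beta|+|a|\beta^2+\|p\|_{r+1}\big)\,dt\le M .
\end{equation}
If $z\in C(I;H^r)$ solves
\begin{equation}\label{z}
z_t+2\kappa Jz+2aB(1+\beta\psi,z)+2B(p,z)+B(z,z)=F
\end{equation}
and $d:=\|z(t_0)\|_r+\int_I\|F\|_r\,dt\le1/L$, then $\sup_I\|z\|_r\le Ld$. When $\beta\equiv0$, $z$ may also have finitely many jumps, provided their $H^r$ norms are added to $d$.
\end{proposition}

\begin{remark}\label{rem}
The hypotheses pass to subintervals containing $t_0$. Thus, when $z$ is a solution $u$ minus a reference curve, the estimate and Proposition \ref{wp} also show that $u$ exists on all of $I$.

As a special case, let $v$ be a smooth solution with parameter $\kappa'$ and control $\eta'$. Then $z=u-v$ solves \eqref{z} with $a=\beta=0$, $p=v$ and $F=\Lambda^{-2}(\eta-\eta')-2(\kappa-\kappa')Jv$. So smooth solutions are stable under small changes of the data, of $\kappa$, and of the control in $L^1$.
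\end{remark}

We normalize the function $f\ge0$ of Theorem \ref{main} by $[f]=1$, and set
\begin{equation}\label{psi}
\varphi=\Lambda^{-2}f,\qquad \psi=D^{-1}(\varphi-1),\qquad[\psi]=0 .
\end{equation}
The sign of $f$ is used only in the following statement.

\begin{proposition}[Approach to a constant]\label{launch}
Let $\kappa=0$ and $r>\frac32$. There are $\gamma_0,C>0$, depending only on $r$ and $f$, such that the following holds for all $\gamma\in(0,\gamma_0]$ and $A>0$. There are smooth solutions $u^\pm$ of \eqref{eq} on finite intervals $[0,T^\pm]$, with controls of the form $h^\pm(t)f$, such that
\begin{align*}
u^-(0)&=0, & \|u^-(T^-)-A(1+\gamma\psi)\|_r&\le CA\gamma^2,\\
u^+(T^+)&=0, & \|u^+(0)-A(1-\gamma\psi)\|_r&\le CA\gamma^2 .
\end{align*}
\end{proposition}

We now describe control near a large constant, in terms of approximate solutions $a+p(t)$. Fix $s>\frac32$ and $\kappa\in\R$.

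\begin{definition}\label{path}
Let $a>0$ and $w,w'\in H^s$. A path from $w$ to $w'$ at height $a$ consists of a time $t_1>0$, a control $\eta$ on $[0,t_1]$, and a piecewise $C^1$ curve $p:[0,t_1]\to H^{s+1}$, which may have finitely many jumps. Its defect is
$$G=p_t+aDp+2\kappa Jp+B(p,p)-\Lambda^{-2}\eta ,$$
computed between the jumps. Its cost is
$$t_1+\int_0^{t_1}\big(\|p\|_{s+1}+\|G\|_s\big)dt+\|p(0)-w\|_s+\|p(t_1)-w'\|_s+\sum_{0<t<t_1}\|p(t+)-p(t-)\|_s .$$
We write $w\reach w'$ if, for each $\varepsilon>0$, there is a path from $w$ to $w'$ of cost at most $\varepsilon$ at every sufficiently large height.
\end{definition}

The cost is subadditive under concatenation, so $\reach$ is transitive. The cost is $1$-Lipschitz in $w$ and in $w'$, so $\reach$ is closed in $H^s\times H^s$. We put
$$E=\{\chi\in H^s:\ w\reach w+c\chi\ \text{ for all } w\in H^s,\ c\in\R\}.$$
This set contains $0$, by the proof of Proposition \ref{asym}(1) below. Hence it is a closed real subspace of $H^s$. Let
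$$E_k=\operatorname{span}\{\cos kx,\sin kx\},\qquad \Sigma=\{k\in\Z:\ \hat g(k)\ne0\text{ for some }g\in\HH\}.$$
The set $\Sigma$ is symmetric and contains $0$. Condition \eqref{gen} says that $\Sigma$ generates the group $\Z$.

For $\nu\in\R$ and complex valued $\chi\in H^s$, let $\Pi_\nu\chi=\hat\chi(j)e_j$ if $\nu=\omega_j$ for some $j$, and $\Pi_\nu\chi=0$ otherwise. For a finite sum $Q(\theta)=\sum_\nu e^{-i\nu\theta}Q_\nu$ with $Q_\nu\in H^s$, dominated convergence in the Fourier series gives
\begin{equation}\label{avg}
\mathcal M[Q]:=\lim_{\Theta\to\infty}\frac1\Theta\int_0^\Theta e^{\theta D}Q(\theta)\,d\theta=\sum_\nu\Pi_\nu Q_\nu\quad\text{in }H^s .
\end{equation}

\begin{proposition}[Asymptotic property]\label{asym}
\leavevmode
\begin{enumerate}
\item $E_k\subset E$ for every $k\in\Sigma$.
\item Let $P(\theta)=\sum_\nu e^{-i\nu\theta}P_\nu$ be a real valued finite sum with rational frequencies $\nu$ and smooth coefficients. Assume that $P(0)\in E$ and that $P'(\theta)+DP(\theta)\in\Lambda^{-2}\HH$ for all $\theta$. Then
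$$w\reach w-\mathcal M[B(P,P)]\qquad\text{for all }w\in H^s .$$
\end{enumerate}
\end{proposition}

We also need the absence of three wave resonances, which is proved in the Appendix.

\begin{lemma}\label{arith}
If $j,k,l$ are nonzero integers, then $\omega_j+\omega_k+\omega_l\ne0$.
\end{lemma}

\begin{proposition}[Saturation]\label{sat}
If \eqref{gen} holds, then $w\reach w'$ for all $w,w'\in H^s$.
\end{proposition}

\begin{proof}
We show that
\begin{equation}\label{ind}
E_k\subset E,\quad n\in\Sigma\quad\Longrightarrow\quad E_{k+n}\subset E .
\end{equation}
Since $E_0\subset E$ and $\Sigma$ generates $\Z$, it will follow that $E$ contains all trigonometric polynomials. As $E$ is closed, this gives $E=H^s$, which is the assertion.

Put $j=k+n$. If one of $j,k,n$ is zero, then \eqref{ind} is trivial or follows from Proposition \ref{asym}(1). Assume that all three are nonzero, and let $\nu=\omega_j-\omega_k$. By \eqref{gap} and Lemma \ref{arith}, $\nu$ has positive distance from $\{\omega_l:l\in\Z\}$. Choose $g\in\HH$ with $\hat g(n)\ne0$, and set
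$$\xi=(D-i\nu)^{-1}\Lambda^{-2}g .$$
This function is smooth, its Fourier coefficients vanish outside $\Sigma$, and $\hat\xi(n)\neq0$. By Proposition \ref{asym}(1), its real and imaginary parts lie in $E$. For $c,c'\in\mathbb C$ let
$$X(\theta)=2\re\big(c\,e^{-i\omega_k\theta}e_k\big),\qquad Y(\theta)=2\re\big(c'e^{-i\nu\theta}\xi\big).$$
Then $X(0),Y(0)\in E$, and
$$X'+DX=0,\qquad Y'+DY=2\re\big(c'e^{-i\nu\theta}\big)\Lambda^{-2}g .$$
So Proposition \ref{asym}(2) applies to $P=\lambda X+\lambda^{-1}Y$ for every $\lambda>0$.

We have $B(e_k,e_{-k})=0$, and $2\omega_k\ne\omega_{2k}$ by Lemma \ref{arith}. Hence $\mathcal M[B(X,X)]=0$. By \eqref{avg},
$$\zeta(c,c'):=\mathcal M[B(X,Y)]=2\re\Big(cc'\,\Pi_{\omega_j}B(e_k,\xi)+c\overline{c'}\,\Pi_{\omega_k-\nu}B(e_k,\bar\xi)\Big).$$
Therefore $w\reach w-2\zeta(c,c')-\lambda^{-2}\mathcal M[B(Y,Y)]$ for every $w$. Letting $\lambda\to\infty$ gives $w\reach w-2\zeta(c,c')$. Since $\zeta$ is real linear in $c$, we conclude that $\zeta(c,c')\in E$. In particular, for every $c\in\mathbb C$, the space $E$ contains
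$$\zeta(c,1)+\zeta(ic,-i)=4\re\big(c\,\hat\xi(n)B(e_k,e_n)\big).$$
By \eqref{Bek}, $B(e_k,e_n)$ is a nonzero multiple of $e_j$. Thus $E_j\subset E$.
\end{proof}

We next prove the theorem, postponing the proofs of Propositions \ref{stab}, \ref{launch} and \ref{asym} to Section \ref{s4}.

\section{Proof of Theorem \ref{main}}\label{s3}

Suppose that all elements of $\HH$ are $2\pi/q$-periodic for some $q\ge2$. By uniqueness, so is every solution starting from $0$. Such solutions cannot approach $\cos x$. Hence \eqref{gen} is necessary.

Assume now \eqref{gen}. In Steps 1--3 we treat small data and small $\kappa$, in a time bounded independently of the accuracy. In these steps $|\kappa|\le1$, and the constants $C$ depend only on $s$ and $f$. Steps 4 and 5 remove the restrictions.

\medskip
\textbf{Step 1. An approximate solution with a high peak.} Let $0<\tau\le\frac12$ and $0<\delta\le\tau^3$. For $|t|\le\tau$ put
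$$\ell=(t^2+\delta^2)^{1/2},\qquad a=\ell^{-3},\qquad b=\frac{a'}a=-\frac{3t}{\ell^2},\qquad\beta=\frac ba=-3t\ell .$$
Then $\ell\le2\tau\le1$, and
\begin{equation}\label{beta}
|b|\le C\ell^{-1},\quad |b'|\le C\ell^{-2},\quad|b''|\le C\ell^{-3},\qquad|\beta|+|\beta'|+a\beta^2\le C\ell .
\end{equation}
With $\psi$ as in \eqref{psi}, define
$$U=a+b\psi+y,\qquad y=-a^{-1}D^{-1}\big(b'\psi+b^2B(\psi,\psi)+2\kappa bJ\psi\big).$$
The function in parentheses has mean zero, so $y$ is well defined. We have
$$B(U,U)=abD\psi+aDy+b^2B(\psi,\psi)+2bB(\psi,y)+B(y,y),$$
and $abD\psi=a'(\varphi-1)$. Therefore
\begin{equation}\label{U}
U_t+2\kappa JU+B(U,U)=a'\varphi-F,\qquad F=-y_t-2\kappa Jy-2bB(\psi,y)-B(y,y).
\end{equation}
From \eqref{beta} and $|(a^{-1})'|\le3\ell^2$ we obtain, uniformly in $\delta$,
\begin{equation}\label{yF}
\|y\|_{s+2}\le C\ell,\qquad\|y_t\|_{s+1}\le C,\qquad\|F\|_{s+1}\le C .
\end{equation}
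Finally, $b(0)=0$ and $\ell(\pm\tau)=\tau(1+O(\tau^4))$. Hence
\begin{equation}\label{ends}
\|U(0)-\delta^{-3}\|_{s+1}\le C\delta,\qquad\|U(\mp\tau)-\tau^{-3}(1\pm3\tau^2\psi)\|_{s+1}\le C\tau .
\end{equation}

\medskip
\textbf{Step 2. Ascent and descent.} Apply Proposition \ref{launch} with $r=s+1$, $\gamma=3\tau^2$ and $A=\tau^{-3}$, where $\tau$ is small. Since $A\gamma^2=9\tau$, \eqref{ends} gives
\begin{equation}\label{match}
\|u^-(T^-)-U(-\tau)\|_{s+1}+\|u^+(0)-U(\tau)\|_{s+1}\le C\tau .
\end{equation}
Let $L_1=L(s+1,\psi,1)$ be the constant of Proposition \ref{stab}. By \eqref{beta} and \eqref{yF}, we can fix $\tau$ so small that the following hold for all $\delta\le\tau^3$ and $|\kappa|\le1$:
\begin{itemize}
\item $|\beta|\le\beta_0$, for both $r=s$ and $r=s+1$;
\item \eqref{M} holds on $[-\tau,\tau]$ with $r=s+1$, $p=y$ and $M=1$;
\item $\int_{-\tau}^\tau\|F\|_{s+1}dt$ and the left side of \eqref{match} are each at most $1/(3L_1)$.
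\end{itemize}
This also fixes $u^\pm$, $h^\pm$ and $T^\pm$, which do not depend on $\delta$ or $\kappa$.

By Remark \ref{rem}, there is $\rho\in(0,1]$ with the following property. Suppose that
\begin{equation}\label{small}
|\kappa|\le\rho,\qquad v_0,v_1\in C^\infty(\T),\qquad\|v_0\|_{s+1}\le\rho,\quad\|v_1\|_{s+1}\le\rho .
\end{equation}
Let $v^-$ solve \eqref{eq} with control $h^-f$ and $v^-(0)=v_0$. Let $v^+$ solve \eqref{eq} with control $h^+f$ and $v^+(T^+)=v_1$. Then $v^\pm$ exists on $[0,T^\pm]$, and $\|v^\pm-u^\pm\|_{s+1}\le1/(3L_1)$ there.

Now use the control $a'(t)f$. Let $V^-_\delta$ be the forward solution with $V_\delta^-(-\tau)=v^-(T^-)$, and let $V^+_\delta$ be the backward solution with $V^+_\delta(\tau)=v^+(0)$. By \eqref{U}, the differences $V_\delta^\pm-U$ solve \eqref{z} with $p=y$, and $d\le1/L_1$ for $r=s+1$. By Proposition \ref{stab}, $V^-_\delta$ exists on $[-\tau,0]$, $V^+_\delta$ exists on $[0,\tau]$, and on these intervals
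\begin{equation}\label{V}
\|V^\pm_\delta-U\|_{s+1}\le1 .
\end{equation}
By \eqref{ends}, the functions $w_\delta^\pm=V^\pm_\delta(0)-\delta^{-3}$ are bounded in $H^{s+1}$ as $\delta\to0$.

\medskip
\textbf{Step 3. Controllability of small data in bounded time.} Let $T_*=T^-+T^++2\tau+1$. We claim that there is $L_*\ge1$, depending only on $s$ and $f$, with the following property. If \eqref{small} holds, $u_0\in H^s$, $\varepsilon'>0$ and $\|u_0-v_0\|_s+\varepsilon'\le1/L_*$, then some piecewise constant control of duration $t_*\le T_*$ gives a solution with $u(0)=u_0$ and
\begin{equation}\label{local}
\|u(t_*)-v_1\|_s\le L_*\big(\|u_0-v_0\|_s+\varepsilon'\big).
\end{equation}

The embedding $H^{s+1}\subset H^s$ is compact. So $w^\pm_\delta\to w^\pm$ in $H^s$ along a sequence $\delta\to0$. By Proposition \ref{sat}, $w^-\reach w^+$. Hence, for a sufficiently small $\delta$ in this sequence, there is a path $(t_1,\eta,p)$ from $w^-_\delta$ to $w^+_\delta$ at height $\delta^{-3}$ of cost at most $\varepsilon'\le1$.

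Consider, one after the other, the five curves
$$v^-,\qquad V^-_\delta,\qquad\delta^{-3}+p,\qquad V^+_\delta,\qquad v^+ ,$$
with their controls. Their total duration $t_*$ is at most $T_*$. On each piece, replace the control $\eta$ by a piecewise constant control $\tilde\eta$ with $\int\|\Lambda^{-2}(\tilde\eta-\eta)\|_s\,dt\le\varepsilon'$. Let $u$ be the solution with control $\tilde\eta$ and $u(0)=u_0$. On each piece, the difference between $u$ and the curve solves an equation of the form \eqref{z}. We check \eqref{M} with $r=s$.
\begin{itemize}
\item For $v^\pm$, take $a=\beta=0$ and $v^\pm$ in the role of $p$. Then $M$ is bounded in terms of the fixed solutions $u^\pm$.
\item For $V_\delta^\pm$, take $a,\beta$ from Step 1 and $y+V^\pm_\delta-U$ in the role of $p$. By \eqref{V}, we can take $M=2$.
\item For the path, take $a=\delta^{-3}$, $\beta=0$ and $M=1$.
\end{itemize}
The right side of \eqref{z} is $\Lambda^{-2}(\tilde\eta-\eta)$, with the additional term $-G$ on the path. The defect $G$, the jumps of $p$ and the errors at the two ends of the path are all included in its cost.

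Thus there is $L\ge1$, depending only on $s$ and $f$, such that an $H^s$ error $e$ at the start of any piece becomes at most $L(e+2\varepsilon')$ at its end, provided $e+2\varepsilon'\le1/L$. Applying this five times proves the claim with $L_*=10L^5$.

\medskip
\textbf{Step 4. Arbitrary data in small time.} Let $\kappa\in\R$, $u_0,u_1\in H^s$ and $T,\varepsilon>0$. Choose smooth $v_0,v_1$ with
$$L_*\|u_0-v_0\|_s\le\varepsilon/3,\qquad\|u_1-v_1\|_s\le\varepsilon/3 .$$
Take $R\ge\max\{\varepsilon,T_*/T\}$ so large that $\kappa/R$, $v_0/R$ and $v_1/R$ satisfy \eqref{small}. Apply Step 3 to these, with initial state $u_0/R$ and $\varepsilon'=\varepsilon/(3L_*R)$. Rescale the result by \eqref{scale}. We obtain a solution $u$ of \eqref{eq}, with parameter $\kappa$ and a piecewise constant control, such that $u(0)=u_0$. By \eqref{local},
$$\|u(t_*/R)-u_1\|_s\le L_*\|u_0-v_0\|_s+RL_*\varepsilon'+\|v_1-u_1\|_s\le\varepsilon,\qquad t_*/R\le T .$$

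\medskip
\textbf{Step 5. Prescribed time $T$.} As in \cite{Zh}, we spend the remaining time near the equilibrium $0$. By Step 4, a piecewise constant control $\eta_2$ of duration $T_2\le T/2$ steers $0$ to within $\varepsilon/2$ of $u_1$. Its trajectory is smooth. Precede it by the zero solution on an interval of any length at most $T$. By Remark \ref{rem}, there is $\varepsilon_1>0$, independent of that length, such that an initial error of at most $\varepsilon_1$ in $H^s$ causes a final error of at most $\varepsilon/2$.

By Step 4 again, a piecewise constant control $\eta_1$ of duration $T_1\le T/2$ steers $u_0$ to within $\varepsilon_1$ of $0$. Apply $\eta_1$, then the zero control for a time $T-T_1-T_2$, then $\eta_2$. The solution exists on $[0,T]$ and satisfies $\|u(T)-u_1\|_s\le\varepsilon$. \qed

\section{Proofs of the Propositions}\label{s4}

We use three standard facts. The space $H^r$ is an algebra for $r>\frac12$. For $r>\frac32$, the Kato--Ponce estimate \cite{KP} and the embedding $H^r\subset C^1$ give
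\begin{equation}\label{KP}
\|\Lambda^r(vz_x)-v\Lambda^rz_x\|_0\le C\|v\|_r\|z\|_r .
\end{equation}
Finally, let $\mathsf j_\epsilon$ be a standard mollifier, $v\in C^1$ and $Z\in L^2$. Friedrichs' lemma states that $\mathsf j_\epsilon*(vZ_x)-v(\mathsf j_\epsilon*Z)_x$ is bounded in $L^2$ by $C\|v\|_{C^1}\|Z\|_0$ and tends to zero in $L^2$ as $\epsilon\to0$.

\subsection{Proof of Proposition \ref{stab}}
Put $Z=\Lambda^rz$ and $\mathcal A=2\Lambda^rB(\psi,\Lambda^{-r}\,\cdot\,)$. By \eqref{B},
$$2B(p,z)+B(z,z)=(p+z)z_x+p_xz+J\big(2pz+p_xz_x+z^2+\tfrac12z_x^2\big).$$
Using \eqref{KP} and the algebra property of $H^{r}$ and $H^{r-1}$, we can write \eqref{z} as
\begin{equation}\label{Z}
Z_t+a(D+\beta\mathcal A)Z+2\kappa JZ+(p+z)Z_x=\Lambda^rF+F_1,\qquad\|F_1\|_0\le C\big(\|p\|_{r+1}+\|z\|_r\big)\|Z\|_0 .
\end{equation}
The plain $L^2$ estimate for \eqref{Z} contains a term of size $|a\beta|$. We remove it by correcting the norm.

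Write $\langle k\rangle=(1+k^2)^{1/2}$. Let $\mathcal S$ be the class of operators $X$ that preserve real functions and whose matrices $X_{jk}=\langle Xe_k,e_j\rangle$ satisfy
$$X_{kk}=0,\qquad|X_{jk}|\le C_N\langle j-k\rangle^{-N}\langle k\rangle^{-1}\quad\text{for every }N .$$
By Peetre's inequality, $\mathcal S$ is closed under adjoints. By Schur's test, its elements are bounded from $L^2$ to $H^1$.

With $n=j-k$, formula \eqref{Bek} gives
$$\mathcal A_{jk}=i\hat\psi(n)\frac{\langle j\rangle^r}{\langle k\rangle^r}\Big(k+\frac{2j+n+jn^2}{1+j^2}\Big)=i\hat\psi(n)\Big(k+rn+O\big(\langle n\rangle^{C}\langle k\rangle^{-1}\big)\Big).$$
The second equality follows from Taylor's formula for $\langle k+n\rangle^r$ and Peetre's inequality. Since $\psi$ is smooth and $\hat\psi(0)=0$, we obtain
\begin{equation}\label{A}
\mathcal A=\psi\partial_x+r\psi_x+\mathcal A_1,\quad\mathcal A_1\in\mathcal S,\qquad\mathcal A+\mathcal A^*=(2r-1)\psi_x+\mathcal A_1+\mathcal A_1^* .
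\end{equation}
Let $g=(2r-1)\psi$, regarded as a multiplication operator. Then $gD-Dg=-g_x+2(gJ-Jg)$. Hence
$$\mathcal Y:=gD-Dg+\mathcal A+\mathcal A^*=2(gJ-Jg)+\mathcal A_1+\mathcal A_1^*$$
is a self-adjoint element of $\mathcal S$. Define $S$ by
$$S_{kk}=0,\qquad S_{jk}=\frac{\mathcal Y_{jk}}{i(\omega_j-\omega_k)}\quad(j\ne k).$$
By \eqref{gap}, $S$ is a self-adjoint element of $\mathcal S$, and $SD-DS=-\mathcal Y$. Thus $W=g+S$ is bounded and self-adjoint on $L^2$, and
\begin{equation}\label{hom}
WD-DW+\mathcal A+\mathcal A^*=0 .
\end{equation}
For smooth $Z$, integration by parts, the bound $S:L^2\to H^1$ and \eqref{A} give
\begin{equation}\label{noloss}
|\langle Z,vZ_x\rangle|+|\langle WZ,vZ_x\rangle|\le C\|v\|_{C^1}\|Z\|_0^2,\qquad|\langle WZ,\mathcal AZ\rangle|\le C\|Z\|_0^2 .
\end{equation}

Choose $\beta_0$ with $\beta_0\|W\|_{L^2\to L^2}\le\frac12$, and set
$$\mathcal N^2=\langle(1+\beta W)Z,Z\rangle,\qquad\text{so that}\quad\tfrac12\|z\|_r^2\le\mathcal N^2\le\tfrac32\|z\|_r^2 .$$
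Since $D^*=-D$, the terms containing $a$ in $\frac d{dt}\mathcal N^2$ are
$$-2a\big\langle(1+\beta W)Z,(D+\beta\mathcal A)Z\big\rangle=-a\beta\big\langle(WD-DW+\mathcal A+\mathcal A^*)Z,Z\big\rangle-2a\beta^2\langle WZ,\mathcal AZ\rangle .$$
The first term on the right vanishes by \eqref{hom}. We also have $\langle Z,JZ\rangle=0$. So \eqref{Z} and \eqref{noloss} give
\begin{equation}\label{N}
\Big|\frac d{dt}\mathcal N^2\Big|\le C\big(|\beta'|+|\kappa\beta|+|a|\beta^2+\|p\|_{r+1}+\|z\|_r\big)\mathcal N^2+\sqrt6\,\|F\|_r\,\mathcal N .
\end{equation}
To justify this for $Z\in C(I;L^2)$, note that \eqref{Z} is a transport equation whose velocity $a(1+\beta\psi)+p+z$ is bounded in $C^1$. The remaining operators on its left side are bounded on $L^2$. By Friedrichs' lemma, $\mathsf j_\epsilon*Z$ solves \eqref{Z}, with the same coefficients and right side, up to an error which tends to zero in $L^1(I;L^2)$. We carry out the computation for $\mathsf j_\epsilon*Z$, integrate in time, and let $\epsilon\to0$.

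Let $Q(t)=\big|\int_{t_0}^t\|z\|_r\,dt'\big|$. By \eqref{N} and Gronwall's inequality,
$$\|z(t)\|_r\le2e^{C(M+Q(t))}d .$$
If $\beta\equiv0$, then $\mathcal N=\|z\|_r$, and the same bound holds when jumps are included in $d$. Take $L=2(1+M)e^{C(M+2)}$. As long as $Q\le2$, we have $\|z\|_r\le Ld/(1+M)$, and therefore $Q\le Ld\le1$. By continuity $Q$ never reaches $2$, and the proposition follows. \qed

\subsection{Proof of Proposition \ref{launch}}
Fix an integer $n\ge r+5$.

\medskip
\textbf{Step 1. A steady state.} Consider the equation
\begin{equation}\label{Phi}
B(\Phi,\Phi)+\gamma(\Phi-\varphi)=0 .
\end{equation}
Its left side is a polynomial map from $\R\times(1+H^{n+1}_0)$ to $H^n_0$. It vanishes at $(\gamma,\Phi)=(0,1)$, where its derivative in $\Phi$ is the isomorphism $D$. By the implicit function theorem and \eqref{psi}, for small $\gamma$ there is a solution with
\begin{equation}\label{Phiexp}
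\|\Phi-1-\gamma\psi\|_{n+1}\le C\gamma^2 .
\end{equation}
Choose $\gamma_0$ so that $\Phi\ge\frac12$ and $3\Phi-\Phi_{xx}\ge\frac12$ for $0<\gamma\le\gamma_0$. Fix such a $\gamma$. In Steps 2--4, constants may depend on $\gamma$.

\medskip
\textbf{Step 2. Self-similar variables.} Let $u$ solve \eqref{eq} with $\kappa=0$, $u(0)=0$ and $\eta=h(t)f$, where
$$h(t)=1\quad(0\le t\le1),\qquad h(t)=\frac{\gamma}{(1-\gamma(t-1))^2}\quad(1<t<1+1/\gamma).$$
By \eqref{mom}, $m=\Lambda^2u$ satisfies $m_t+um_x+2u_xm=hf\ge0$. Integration along characteristics gives $m\ge0$. The convolution kernel of $\Lambda^{-2}$ is $\Gamma(x)=\cosh(x-\pi)/(2\sinh\pi)$ for $0\le x\le2\pi$, and $|\Gamma'|\le\Gamma\le C$. Hence
\begin{equation}\label{C1}
|u_x|\le u\le C[m]=C[u]=C\int_0^th\,dt' .
\end{equation}
By Proposition \ref{wp}, $u$ exists and is smooth for $t<1+1/\gamma$.

For $t\ge1$, its mean is $\alpha(t)=(1-\gamma(t-1))^{-1}$, and $h=\alpha'=\gamma\alpha^2$. Write
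$$u(t)=\alpha(t)V(\sigma),\qquad\sigma=\gamma^{-1}\log\alpha(t)\in[0,\infty).$$
Since $d\sigma/dt=\alpha$, we obtain
\begin{equation}\label{damped}
V_\sigma+B(V,V)+\gamma(V-\varphi)=0,\qquad\Lambda^2V\ge0,\qquad0\le V\le C .
\end{equation}
We shall prove that $w=V-\Phi$ tends to zero in $H^r$ as $\sigma\to\infty$.

\medskip
\textbf{Step 3. Exponential decay in $C^1$.} The trilinear form
$$\mathcal T(u,v,z)=\langle K_uv,z\rangle=\frac1{2\pi}\int_\T\big(3uvz+uv_xz_x+u_xvz_x+u_xv_xz\big)\,dx$$
is symmetric, and $\mathcal T(u,u,u)$ is a multiple of the cubic Hamiltonian of \eqref{CH}. By \eqref{K}, the choice of $\gamma_0$, and the inequality $3V-V_{xx}=2V+\Lambda^2V\ge0$, we have
\begin{equation}\label{pos}
\mathcal T(\Phi,w,w)\ge\tfrac12\|w\|_1^2,\qquad\mathcal T(V,w,w)\ge0 .
\end{equation}
Define
$$\mathcal E=\tfrac12\mathcal T(\Phi,w,w)+\tfrac16\mathcal T(w,w,w)=\tfrac13\mathcal T(\Phi,w,w)+\tfrac16\mathcal T(V,w,w).$$
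The $L^2$ gradient of $\mathcal E$ with respect to $w$ is $\Xi=K_\Phi w+\frac12K_ww$. Subtracting \eqref{Phi} from \eqref{damped} and using \eqref{K}, we find $w_\sigma=-J\Xi-\gamma w$. Since $J$ is skew-adjoint,
$$\frac{d\mathcal E}{d\sigma}=-\gamma\langle\Xi,w\rangle=-\frac\gamma2\big(\mathcal T(\Phi,w,w)+\mathcal T(V,w,w)\big)\le-\frac{3\gamma}2\mathcal E .$$
By \eqref{pos}, $\|w\|_1$ decays exponentially, and hence so does $\|w\|_{L^\infty}$.

Next, \eqref{damped} gives the one-sided bound $w_{xx}=V-\Lambda^2V-\Phi_{xx}\le C_1$ for some $C_1>0$. Regard $w$ as a periodic function on $\R$. For all $x,x'\in\R$,
$$-2\|w\|_{L^\infty}\le w(x+x')-w(x)\le w_x(x)x'+\tfrac12C_1x'^2 .$$
The choice $x'=-w_x(x)/C_1$ yields $\|w_x\|_{L^\infty}^2\le4C_1\|w\|_{L^\infty}$. So $\|w\|_{C^1}$ decays exponentially.

\medskip
\textbf{Step 4. Higher derivatives.} Along a characteristic $\dot x=V(\sigma,x)$,
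$$V_x=\frac d{d\sigma}\log\Phi(x(\sigma))+w_x-\frac{\Phi_x}\Phi\,w .$$
By Step 3, there is a constant $C$ such that, for all characteristics and all $0\le\sigma_1\le\sigma_2$,
\begin{equation}\label{char}
\Big|\int_{\sigma_1}^{\sigma_2}V_x(\sigma,x(\sigma))\,d\sigma\Big|\le C .
\end{equation}
By \eqref{mom}, the function $\mu=\Lambda^2w$ satisfies
$$\mu_\sigma+V\mu_x+(2V_x+\gamma)\mu=-w\,(\Lambda^2\Phi)_x-2w_x\Lambda^2\Phi .$$
Differentiate $j$ times, where $0\le j\le n-3$. This gives
$$(\partial_\sigma+V\partial_x)\partial_x^j\mu+\big((j+2)V_x+\gamma\big)\partial_x^j\mu=R_j .$$
The remainder $R_j$ contains derivatives of $\mu$ of order at most $j-1$, of $V$ and $w$ of order at most $j+1$, and of $\Phi\in C^n$ of order at most $j+3$. Hence
$$\|R_j\|_{L^\infty}\le C\big(1+\|w\|_{C^{j+1}}\big)\|w\|_{C^{j+1}} .$$
Integrating along characteristics and using \eqref{char}, we get
$$\|\partial_x^j\mu(\sigma)\|_{L^\infty}\le Ce^{-\gamma\sigma}+C\int_0^\sigma e^{-\gamma(\sigma-\sigma')}\|R_j(\sigma')\|_{L^\infty}\,d\sigma' .$$
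Since $\partial_x^{j+2}w=\partial_x^jw-\partial_x^j\mu$, convergence of $w$ to zero in $C^{j+1}$ implies convergence in $C^{j+2}$. Starting from Step 3, we conclude that $w\to0$ in $C^{n-1}$, and so in $H^r$.

\medskip
\textbf{Step 5. Conclusion.} Stop at a time $t<1+1/\gamma$ at which $\|V-\Phi\|_r\le\gamma^2$. Rescale $u$ by \eqref{scale} with $R=A/\alpha(t)$. By \eqref{Phiexp}, the rescaled solution has the properties required of $u^-$.

To construct $u^+$, apply this result to the profile $f(-x)$. The operator $D$ anticommutes with reflection, so $\psi(x)$ is replaced by $-\psi(-x)$. We obtain a solution $\tilde u$ on an interval $[0,T^+]$, with force $\tilde h(t)f(-x)$, which starts at $0$ and ends within $CA\gamma^2$ of $A(1-\gamma\psi(-x))$. By \eqref{rev}, $u^+(t,x)=\tilde u(T^+-t,-x)$ is a solution with control $-\tilde h(T^+-t)f(x)$, and it has the required end points. \qed

\subsection{Proof of Proposition \ref{asym}}
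The relation $\reach$ is closed, so we may assume that $w$ is smooth. Each $\omega_k$ is rational. Hence, for each fixed $k$, we have $e^{-\Theta D}e_k=e_k$ for all $\Theta\in2\pi n!\,\Z$ once $n$ is large. It follows that
\begin{equation}\label{rec}
\lim_{n\to\infty}\ \sup_{\Theta\in2\pi n!\Z}\|e^{-\Theta D}\chi-\chi\|_s=0\qquad\text{for every }\chi\in H^s .
\end{equation}
Let $\varepsilon>0$.

\medskip
(1) Choose $g\in\HH$ with $\hat g(k)\ne0$. Let $c\in\mathbb C$ and $h(\theta)=2\re(ce^{-i\omega_k\theta})$. On $[0,\Theta/a]$ define
$$\eta(t)=\frac a\Theta h(at)g,\qquad p(t)=e^{-atD}\Big(w+\frac1\Theta\int_0^{at}h(\theta)e^{\theta D}\Lambda^{-2}g\,d\theta\Big).$$
Then $p(0)=w$, and $p(\Theta/a)$ does not depend on $a$. By \eqref{avg} and \eqref{rec}, we can fix $\Theta=2\pi n!$ so large that $p(\Theta/a)$ is within $\varepsilon$, in $H^s$, of
$$w'=w+\frac{2\re\big(c\,\hat g(k)e_k\big)}{1+k^2}.$$
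The curve $p$ is bounded in $H^{s+1}$ uniformly in $a$, and the defect is $G=2\kappa Jp+B(p,p)$. So the cost is at most $\varepsilon+C\Theta/a$. This proves $w\reach w'$. As $c$ ranges over $\mathbb C$, the difference $w'-w$ ranges over all of $E_k$.

\medskip
(2) Write $P'+DP=\Lambda^{-2}\eta_0$, where $\eta_0(\theta)\in\HH$, and put $\zeta=\mathcal M[B(P,P)]$. Fix $n$ so large that $P$ is $2\pi n!$-periodic and the supremum in \eqref{rec} is at most $\varepsilon$ for $\chi=w-\zeta$. Let $N\ge1$. For large $a$, let $\Theta>0$ be the largest multiple of $2\pi n!$ not exceeding $a/N^2$. Put $t_1=\Theta/a\le N^{-2}$. On $[0,t_1]$ define
$$\eta(t)=Na\,\eta_0(at),\qquad p(t)=NP(at)+y(t),$$
where
$$y(t)=e^{-atD}\Big(w-\frac{N^2}a\int_0^{at}e^{\theta D}B(P(\theta),P(\theta))\,d\theta\Big).$$
Since $N^2t\le1$, the curve $y$ is bounded in $H^{s+1}$ uniformly in $N$, $n$ and $a$. It satisfies $y_t+aDy=-N^2B(P(at),P(at))$. The defect is therefore
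$$G=2\kappa Jp+2NB(P(at),y)+B(y,y),$$
and
$$t_1+\int_0^{t_1}\big(\|p\|_{s+1}+\|G\|_s\big)\,dt\le\frac CN ,$$
where $C$ depends only on $s$, $\kappa$, $w$ and $P$. Fix $N$ with $C/N\le\varepsilon$.

As $a\to\infty$, we have $\Theta\to\infty$ and $N^2\Theta/a\to1$. By \eqref{avg} and the choice of $n$, $\|y(t_1)-(w-\zeta)\|_s\le2\varepsilon$ for all large $a$. Also $P(\Theta)=P(0)$. So at every large height we have a path of cost at most $3\varepsilon$ from $w+NP(0)$ to $w-\zeta+NP(0)$.

Finally, $P(0)\in E$ gives $w\reach w+NP(0)$ and $w-\zeta+NP(0)\reach w-\zeta$. Concatenating the three paths, we obtain a path from $w$ to $w-\zeta$ of cost at most $5\varepsilon$ at every sufficiently large height. \qed

\section{Appendix}\label{s5}

\begin{proof}[Proof of Lemma \ref{arith}]
Since $\omega_k$ is odd in $k$ and has the sign of $k$, it suffices to exclude
$$\omega_j+\omega_k=\omega_l,\qquad1\le j\le k<l .$$
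Put $\vartheta(x)=2x/(1+x^2)$. This function is strictly decreasing on $[1,\infty)$, with values in $(0,1]$, and it is convex on $[2,\infty)$. The relation above reads
$$\vartheta(j)+\vartheta(k)-\vartheta(l)=l-j-k .$$
The left side lies strictly between $0$ and $2$, and the right side is an integer. Hence $l=j+k+1$ and
\begin{equation}\label{dio}
\vartheta(k)-\vartheta(k+j+1)=1-\vartheta(j).
\end{equation}
For fixed $j$, the left side of \eqref{dio} is positive. By convexity, it is nonincreasing in $k\ge2$. There are four cases.
\begin{itemize}
\item If $j=1$, the right side is $0$.
\item If $j=2$, the right side is $\frac15$. The left side is at least $\frac{51}{185}>\frac15$ for $k=2,3$, and at most $\frac{81}{425}<\frac15$ for $k\ge4$.
\item If $j=3$, the right side is $\frac25$. The left side is at most $\vartheta(3)-\vartheta(7)=\frac8{25}$.
\item If $j\ge4$, the right side is at least $\frac9{17}$. The left side is less than $\vartheta(4)=\frac8{17}$.
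\end{itemize}
In each case \eqref{dio} fails.
\end{proof}

\end{document}
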